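# Trustworthy Average Consensus in Known Multicast Networks: Every Solvable Instance Is Solvable in Time Polynomial in Its Description

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers average consensus in a synchronous multi-agent system whose malicious nodes may be neighbors, may collude, and may form a majority. Nodes communicate over fixed directed multicast channels, such as the one-hop and two-hop broadcasts used in trust-based averaging. They know the channels and a family $\mathcal H$ of sets, one of which is the set of non-malicious nodes. They must agree on the exact average of the announced values of a set that includes every non-malicious node.

We prove that if any algorithm achieves this, even asymptotically and with unbounded messages, then a deterministic algorithm without cryptography achieves it in finite time. Its time, communication and computation are polynomial in the numbers of nodes, channels and sets in $\mathcal H$. If $\mathcal H$ only bounds the number of malicious nodes, or if all nodes can communicate directly, then the number of steps and the communication are polynomial in the numbers of nodes and channels alone. When $\mathcal H$ is closed under supersets, the same results hold for Byzantine broadcast from all senders. In the algorithm, each node keeps its own trust assessments, publishes the positions of the past messages on which they rest, and checks the positions published by the others.

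## I. Introduction and Motivation

In average consensus, the nodes of a network compute the mean of their initial values through local exchanges. One malicious node can steer the usual linear iteration to any value. Exact computation despite $f$ malicious nodes is possible in $(2f+1)$-connected broadcast networks [2], and other guarantees become possible when some transmissions reach further.

Hadjicostis and Domínguez-García [1] let each node assess its neighbors through occasional two-hop broadcasts, using checks that also expose earlier misbehavior. They do not bound the number of malicious nodes. They assume instead that links are bidirectional, that the non-malicious nodes are connected, and that no two malicious nodes are adjacent. They show that adjacent colluders can defeat their checks, and they ask for weaker topological requirements and for directed topologies. Yuan and Ishii [3] handle adjacent malicious nodes in digraphs that have enough two-hop paths.

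Each such scheme is efficient because its assumptions let a node verify its neighbors directly. Under weaker assumptions, a node may need a witness, a witness to that witness, and so on. Relaying every report, as in [4], multiplies the message size at each level. This raises the question of whether there are networks and collusion patterns in which trustworthy averaging is possible, but only at superpolynomial cost or only in the limit.

We show that there are none, when cost is measured against the description of the instance. Let the network have $N$ nodes and a set $\mathcal C$ of multicast channels, and let $\mathcal H$ list the possible sets of trustworthy nodes. If the problem can be solved at all, Theorem 3 gives a deterministic finite-time solution with the following costs.

| Setting | Steps and communication are polynomial in | Local computation is polynomial in |
|---|---|---|
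| Any channels, any $\mathcal H$ | $N,\lvert\mathcal C\rvert,\lvert\mathcal H\rvert$ | $N,\lvert\mathcal C\rvert,\lvert\mathcal H\rvert$ |
| Any channels, at most $f<N$ malicious nodes | $N,\lvert\mathcal C\rvert$ | $N,\lvert\mathcal C\rvert,\lvert\mathcal H\rvert$ |
| All pairs linked, any further channels, any $\mathcal H$ | $N,\lvert\mathcal C\rvert$ | $N,\lvert\mathcal C\rvert,\lvert\mathcal H\rvert$ |
| Broadcast within every group of $b\ge3$ nodes, $\mathcal H$ closed under supersets | $N,\lvert\mathcal C\rvert$ | $N,\lvert\mathcal C\rvert$, given a membership test for $\mathcal H$ |

The algorithm develops the idea, central to [1], of checking past behavior after the fact. A node asks other nodes, over many routes, what they heard at chosen positions of earlier messages. It records which pairs of routes give contradictory answers. Each contradiction rests on a few positions, and the node publishes them. Another node does not accept the accusation, but examines those positions itself. It then either finds a new contradiction of its own or trusts no node that the publisher has rejected. Only polynomially many pairs of routes exist, so only a polynomial part of the exponential tree of reports is ever transmitted.

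The closest earlier work concerns Byzantine broadcast. Fitzi and Maurer [5] give an efficient protocol for general collusion patterns in complete point-to-point networks. Considine et al. [6] assume a broadcast channel within every group of $b$ nodes. They show that $h$ trustworthy nodes suffice exactly when $2N/h<b+1$, with protocols polynomial in the number of channels. Raykov [7] determines feasibility for general collusion patterns in that network. Liu-Zhang, Maram and Maurer [8] identify channels that are necessary, and channels that suffice, when only some groups have one. For the different task of binary consensus with a bounded number of faults, tight conditions on hypergraphs are known [9], [10]; the algorithm of [10] runs one phase per candidate set of faulty nodes. We know of no earlier polynomial bound that covers arbitrary multicast networks.

Several ingredients are borrowed. Lemma 1 is a covering argument in the manner of Fischer, Lynch and Merritt [11], and its conditions extend the chain conditions of [6], [7]. Measuring progress by conflicting pairs comes from dispute control [12]. Trust graphs and the pruning in Section IV-B come from [6], [13]. With signatures, [13] also obtains an inclusion like Theorem 1(c). The final agreement step follows Dolev and Strong [14]. The contribution here is the checking procedure that yields this inclusion without signatures, at polynomial cost, in every solvable instance.

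The result concerns complexity, and its polynomials have high degree. It also assumes that nodes know the whole topology, whereas [1] needs only two-hop knowledge.

Section II fixes notation. Section III states the problem and proves the algorithm correct for any trust rule with four properties. Section IV constructs two such rules and derives the main theorem. Section V concludes.

## II. Mathematical Background and Notation

### A. Channels and Communication Topology

Let $\mathcal V$ be a set of $N\ge2$ nodes and $\mathcal C$ a finite set of channels. A channel $c$ has a sender $s(c)$ and an audience that contains $s(c)$. Every node $v$ is the sender of at least one channel; fix one and call it $c_v$. A node *hears* $c$ if it is in the audience. A set of nodes hears $c$ if one of its members does. The model of [1] gives each node two channels, whose audiences are its one-hop and two-hop neighborhoods.

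**Assumption 0.** Communication proceeds in synchronous steps $k=0,1,\dots$. Everything sent on a channel, including silence, is received identically by its audience, who know which channel was used.

A *route* from $u$ to $w$ is a nonempty sequence of channels in which the first sender is $u$, each later sender hears the preceding channel, and $w$ hears the last channel. It lies *inside* a set if that set contains $w$ and all the senders. A set is *connected* if each ordered pair of its nodes is joined by a route inside it. By repeating a channel, we take all such routes to have exactly $N$ channels.

**Assumption 1.** The set $\mathcal V_T$ of trustworthy nodes belongs to a family $\mathcal H$ of nonempty subsets of $\mathcal V$. All nodes know $\mathcal V$, $\mathcal C$ and $\mathcal H$. The other nodes are malicious: they observe all transmissions, collude, and send arbitrary messages, possibly different ones on different channels.

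### B. Lines and Rings

For a sequence $H_0,\dots,H_m$ of sets in $\mathcal H$, write $K_i=H_{i-1}\cap H_i$ for its *overlaps*.

**Definition 1.** The sequence is a *line* if $m\ge1$ and $H_i$ meets $H_j$ exactly when $|i-j|\le1$. It is a *ring* if $m\ge2$ and $H_i$ meets $H_j$ exactly when $|i-j|\le1$ or $\{i,j\}=\{0,m\}$.

We use three conditions.

- **(C1)** For all $H,H'\in\mathcal H$, possibly equal, $H\cap H'$ is empty or connected.
- **(C2)** In every line, each node of $H_0$ has a channel heard by all of $K_1,\dots,K_m$.
- **(C3)** In every ring, some node of $H_0\cap H_m$ has a channel heard by all of $K_1,\dots,K_m$.

## III. Trustworthy Distributed Averaging

### A. Problem Formulation

At step $0$, each trustworthy node $v$ announces its real value $x_v$ on all its channels. Malicious nodes announce whatever they choose.

**Definition 2.** An algorithm solves *trustworthy averaging* if, in every execution, the estimates of all trustworthy nodes converge to a common limit
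$$
\frac1{|U|}\sum_{u\in U}\hat x_u,\qquad \mathcal V_T\subseteq U\subseteq\mathcal V, \tag{1}
$$
where each $\hat x_u$ is a value that $u$ announced on one of its channels.

A malicious node is thus either excluded or counted once, with a value that it sent at step $0$. As in [1], a malicious node that behaves correctly cannot in general be excluded. We do not require that every deviating node be excluded.

In *Byzantine broadcast*, all trustworthy nodes must output a common value, which equals the sender's value if the sender is trustworthy.

The following lemma is our only use of solvability.

**Lemma 1.** *Under Assumptions 0 and 1, conditions (C1)–(C3) hold if trustworthy averaging is solvable. They also hold if $\mathcal H$ is closed under supersets and Byzantine broadcast is solvable from every sender.*

*Proof.* Suppose that a condition fails. We first find sets $H_0,\dots,H_m\in\mathcal H$, nonempty sets $K_i\subseteq H_{i-1}\cap H_i$ and a node $u\in H_0$ such that:

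1. no channel of $u$ is heard by all of $K_1,\dots,K_m$;
2. if $i<j$, channel $c$ is heard by all of $K_{i+1},\dots,K_j$, and $s(c)\in H_i\cap H_j$, then $j=i+1$ and $s(c)\in K_j$.

If (C2) fails, take the offending line, its overlaps and the offending node. If (C3) fails, take the offending ring, its overlaps and any $u\in H_0\cap H_m$. If (C1) fails, take $m=1$ and nodes $u,w\in H_0\cap H_1$ with no route from $u$ to $w$ inside this set. Let $K_1$ consist of the nodes that do have such a route to $w$.

Build an auxiliary system as follows. Create a node copy $(y,i)$ for each $y\in H_i$, and identify $(y,i-1)$ with $(y,i)$ when $y\in K_i$. Create a channel copy $(c,i)$ for each channel, and identify $(c,i-1)$ with $(c,i)$ when $K_i$ hears $c$. Copy $(y,i)$ runs the algorithm of $y$ on the channels $(c,i)$.

Identified node copies use identified channel copies. By property 2, each channel copy has at most one sender. Channel copies without a sender stay silent. Give $(u,0)$ the value $1$ and all other node copies the value $0$.

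For each $i$, the traffic on the channels $(c,i)$ is an execution of the original system with $\mathcal V_T=H_i$. A node of $K_i$ is trustworthy in executions $i-1$ and $i$ and has the same view in both. All executions therefore have the same limit. The limit in execution $0$ is at least $1/N$. By property 1, every value announced in execution $m$ is $0$, so its limit is $0$. This is a contradiction.

For broadcast, suppose that (C1) or (C3) fails. Then $u\in H_0\cap H_m$, and $(u,0)\ne(u,m)$ by property 1. The same executions contradict broadcast from $u$.

It remains to derive (C2) from (C1), (C3) and closure under supersets. Take a line and $u\in H_0$, and use induction on $m$.

- If $u\in H_1$, then $K_1$ hears every channel of $u$. This settles $m=1$; for $m\ge2$, use the line $H_1,\dots,H_m$.
- If $u\notin H_1$ and $m=1$, then $H_0\cap(H_1\cup\{u\})=K_1\cup\{u\}$ is connected. Hence $K_1$ hears a channel of $u$.
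- If $u\notin H_1$ and $m\ge2$, then $H_0,\dots,H_{m-1},H_m\cup\{u\}$ is a ring with the same overlaps. Its end sets share only $u$, so (C3) gives the channel. ∎

From now on, assume (C1)–(C3).

### B. Querying Past Messages

For each $H\in\mathcal H$ and $u,w\in H$, fix a route $\rho_H(u,w)$ inside $H$, with $\rho_H(u,u)$ repeating $c_u$. Let $\mathcal R$ be the set of these routes, each recorded with its endpoints. Its size is $R\le N^2|\mathcal H|$.

A *probe of $v$ through $y$* is a concatenation
$$
c^+\,\rho_1\,\rho_2\,c^-\,\rho_3 .
$$
Here $c^+$ is a channel of $v$, $c^-$ is any channel, and $\rho_1,\rho_2,\rho_3\in\mathcal R$. The route $\rho_1$ leads from a listener of $c^+$ to $y$, the route $\rho_2$ from $y$ to $s(c^-)$, and the route $\rho_3$ from a listener of $c^-$ to $v$.

A probe thus has channels $c_1,\dots,c_n$, where $n=3N+2$. With $\ell=N+1$, node $y$ hears $c_\ell$ and sends on $c_{\ell+1}$. There are at most $L=R^3|\mathcal C|^2$ probes in total. Let $\iota_v$ be the probe of $v$ through $v$ built from $c_v$ and the route from $v$ to itself.

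Messages are tables, and a trustworthy node sends the same table on all its channels. A *cell* $q=(c,k,\kappa)$ is the position with key $\kappa$ in the table sent on channel $c$ at step $k$. A key is the symbol $*$, a probe, or a cell of an earlier step. A node hears $q$ if it hears $c$.

The *content* $[q]$ is a value, a cell of an earlier step, or blank. Missing or malformed entries are read as blank, and a table with more than $2L$ entries is read as empty. The announcement on $c$ is the content of $a_c=(c,0,*)$.

Queries take place in *epochs*. Epoch $e$ occupies steps $k_e+1,\dots,k_e+n$, and in it a probe $\lambda$ uses the cells $\lambda^e_i=(c_i,k_e+i,\lambda)$. In each epoch, a node $v$ may *ask* one past cell $q$. It does so by writing $q$ into $\lambda^e_1$ for every probe $\lambda$ of $v$.

The *rules of node $y$* are the following. They apply to all epochs and to the probes of all nodes.

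- **(R1)** The cells $a_c$ with $s(c)=y$ all contain one and the same value.
- **(R2)** If $y=s(c_{i+1})$ on $\lambda$, where $1\le i<n$ and $i\ne\ell$, then $[\lambda^e_{i+1}]=[\lambda^e_i]$.
- **(R3)** Suppose that $\lambda$ is a probe through $y$, and that $[\lambda^e_\ell]$ is a cell $q$ that precedes epoch $e$ and is heard by $y$. Then $[\lambda^e_{\ell+1}]=[q]$. Moreover, $[(c,k_e+\ell+1,q)]=[q]$ for every channel $c$ of $y$.

Trustworthy nodes fill their tables according to these rules. We call $(c,k_e+\ell+1,q)$ the *echo* of the query on $c$. Its position does not depend on which probe delivered the query.

### C. Conflicts

Let $\lambda$ be a probe of $v$ through $y$. Whenever $v$ asks, in an epoch $e$, a cell $q$ that $y$ hears, it records two *assertions* of $\lambda$:
$$
\text{“}\lambda^e_\ell\text{ contains }q\text{”}\qquad\text{and}\qquad\text{“}q\text{ contains }[\lambda^e_n]\text{”}. \tag{2}
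$$
Both concern cells heard by $y$.

Two probes of $v$, possibly equal, *conflict* if they assert different contents for one cell. A probe through $y$ also conflicts with itself if its assertions violate a rule of $y$. Probes that do not conflict are *compatible*. For a self-compatible probe, $\lambda(q)$ denotes the content that it asserts for $q$.

A *conflict* is a conflicting pair. Conflicts are permanent, each node has at most $L^2$ of them, and each is established by at most three assertions.

A probe is *clean* if all its senders are trustworthy. Its assertions are then true, so clean probes never conflict with themselves or with each other.

Suppose that $y$ hears $q$, and that $v$ asks $q$ and then asks its echo $q'$ on a channel of $y$. By (2) and (R3), every probe $\lambda$ of $v$ through $y$ that remains self-compatible satisfies
$$
\lambda(q')=\lambda(q). \tag{3}
$$

### D. Trust Assessment Model

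A *trust rule* maps the current conflicts of a node $v$ to a set of *credible* probes of $v$ and an undirected *trust graph* $\Gamma$. The vertices of $\Gamma$ are the nodes $y$ for which $v$ has a credible probe through $y$. We need four terms.

- Two vertices are *close* if they are equal or adjacent.
- A channel $c$ *reaches* $y$ if $s(c)$ is joined to $y$ by a path in $\Gamma$, possibly of length zero, all of whose vertices hear $c$.
- A probe of any node $w$ is *$\Gamma$-sound* if each of its channels reaches the sender of the next one, and its last channel reaches $w$.
- Two probes of $v$ through the same node $y$ are *twins at cost $t$* if, for every past cell $q$ heard by $y$, node $v$ can make at most $t$ queries after which either both probes assert the same content for $q$, or $v$ has gained a conflict since the rule was applied.

**Assumption 2.** Whenever a trustworthy node $v$ applies the trust rule, the following hold.

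- **(T1)** Credible probes are self-compatible, and adding conflicts can only shrink their set. Adjacent vertices have compatible credible probes through them. Some clean probe through each trustworthy node is credible.
- **(T2)** Any two credible probes through the same node are twins at cost $B=2L(N+2)$.
- **(T3)** Every vertex of $\Gamma$ has a channel that reaches a trustworthy node.
- **(T4)** Let $w$ be a vertex of $\Gamma$. Suppose that $w$ applies the rule to a set of conflicts that contains none between $\Gamma$-sound probes through close vertices. Then, through each vertex of $\Gamma$, some $\Gamma$-sound probe of $w$ is credible for $w$.

Section IV constructs such rules.

### E. The Algorithm

The *trail* of a probe $\lambda$ in an epoch $e$ consists of the cell asked and the cells $\lambda^e_1,\dots,\lambda^e_n$. The *evidence list* of a node contains the trails of all its probes in the opening epochs below. For each of its conflicts, the list also contains the trails of at most three assertions that establish it. The list therefore has at most
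$$
E=(L|\mathcal C|+3L^2)(n+1)
$$
cells, however long the algorithm has run.

> **Algorithm 1 (node $v$).** Follow (R1)–(R3) throughout.
>
> **Opening.** Announce $x_v$. Ask each of the cells $a_c$, $c\in\mathcal C$.
>
> **Stage $r=1,2,\dots$**
>
> 1. In $N$ steps, send the current evidence list along every route of $\mathcal R$ that starts at $v$, and relay the lists of the other nodes. Discard any list that does not consist of at most $E$ past cells.
> 2. Perform $L^2+1$ *sweeps*. Begin each sweep by applying the trust rule. Then, for each cell $q$ on a list delivered to $v$ in step 1:
>    - ask $q$;
>    - make the queries of (T2) for $q$ and for every pair of credible probes through a common node that hears $q$.

Each sweep is padded to $RE(1+L^2B)$ epochs, so all nodes follow the same schedule. The lists in step 1 are not part of any table.

Let $\mathcal T_v[r]$ be the set of pairs $(u,x)$ such that, at the end of stage $r$, a credible probe of $v$ through $u$ asserts that an announcement cell of $u$ contains $x$. Stage $0$ is the opening. By (T1), these sets can only shrink.

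### F. Proof of Correctness

We first establish an invariant relating the assessments of different nodes.

**Theorem 1.** *Suppose that Assumptions 0–2 and (C1)–(C3) hold, and that the trustworthy nodes execute Algorithm 1. For all trustworthy $v,w$ and all $r\ge1$:*

*(a) $\mathcal T_v[r]$ contains $(u,x_u)$ for every trustworthy $u$;*

*(b) $\mathcal T_v[r]$ contains at most one pair $(u,x)$ for each $u$, and $u$ announced this $x$ on one of its channels;*

*(c) $\mathcal T_v[r]\subseteq\mathcal T_w[r-1]$.*

*Proof.* Part (a) follows from the clean credible probes in (T1).

Node $v$ has at most $L^2$ conflicts, so some sweep of stage $r$ adds none. Fix such a sweep, and let $\Gamma$ be its trust graph. Since the set of pairs only shrinks, it suffices to prove (b) and (c) for the pairs that $v$ holds at the end of this sweep.

Let $q$ be a cell on a delivered list, and let $y$ be a vertex of $\Gamma$ that hears it. By (T2), all credible probes through $y$ now assert the same content for $q$. Denote it by $y\langle q\rangle$. Property (T1) gives three facts.

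- **(F1)** If $y$ is trustworthy, then $y\langle q\rangle=[q]$.
- **(F2)** If close vertices $y,y'$ both hear $q$, then $y\langle q\rangle=y'\langle q\rangle$. Hence, if the channel $c$ of $q$ reaches $y$, then $y\langle q\rangle=s(c)\langle q\rangle$.
- **(F3)** The contents $y\langle\cdot\rangle$ violate no rule of $y$.

All announcement cells are on the list of $v$ itself. So if $v$ holds $(u,x)$, then (R1) gives $x=u\langle a_c\rangle$ for every channel $c$ of $u$, and $x$ is unique. By (T3), one such channel $c$ reaches a trustworthy node. By (F2) and (F1), $x=[a_c]$. This proves (b).

For (c), the evidence list that $w$ held at the end of stage $r-1$ was delivered to $v$ along a route inside $\mathcal V_T$. Let $\nu$ be a $\Gamma$-sound probe of $w$ through $y$. Suppose that its trail in epoch $e$ is on this list, and that $w$ then asked a cell $q$ heard by $y$. We claim that
$$
y\langle\nu^e_\ell\rangle=q,\qquad y\langle q\rangle=[\nu^e_n]. \tag{4}
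$$

By (F1), $w\langle\nu^e_1\rangle=q$. Follow the probe, using (F2) along each channel and (F3) with (R2) at each intermediate sender. This gives the first equality. Then (F3) with (R3) gives $y\langle\nu^e_{\ell+1}\rangle=y\langle q\rangle$. Following the rest of the probe gives $w\langle\nu^e_n\rangle=y\langle q\rangle$, and (F1) gives the second equality.

By (2) and (4), the contents $y\langle\cdot\rangle$ reproduce every assertion of $\nu$ whose trail is on the list.

Now suppose that, at the end of stage $r-1$, node $w$ had a conflict between $\Gamma$-sound probes through close vertices. The trails that establish it are on the list. If the conflict assigns two contents to a cell, it contradicts (F2). If it is a rule violation, it contradicts (F3). So $w$ had no such conflict, and (T4) applies.

Let $(u,x)$ be a pair held by $v$. By (T4), some $\Gamma$-sound probe $\nu$ through $u$ was credible for $w$ at the end of stage $r-1$. Its opening trails are on the list. Thus (4) gives $\nu(a_c)=u\langle a_c\rangle=x$ for the channels $c$ of $u$, and $(u,x)\in\mathcal T_w[r-1]$. ∎

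**Remark 1.** By (c), the sets $\mathcal T_v[r]$ of the trustworthy nodes eventually become equal and constant. Averaging their values therefore solves the problem asymptotically. As in [1], a malicious node can postpone the last change by misbehaving late. The next theorem removes this dependence.

We measure communication in bits and copies of values. Values are only copied and compared until the final average is taken.

**Theorem 2.** *Under the hypotheses of Theorem 1, the trustworthy nodes can deterministically compute a common set of pairs with properties (a) and (b), and hence a common average of the form (1). The number of steps and the communication of the trustworthy nodes are polynomial in $N$, $|\mathcal C|$ and $R$.*

*Proof.* Perform $N$ separate runs of Algorithm 1, numbered $p=0,\dots,N-1$, each with $N$ stages. Write $\mathcal T^p_v[r]$ for the sets of run $p$. In run $0$, nodes announce their values. In each later run, a node announces the set of pairs that it has *accepted* so far. Theorem 1 uses no arithmetic on values, so it also applies when the values are sets of at most $N$ pairs.

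After run $p$, node $v$ accepts $(u,x)$ if both of the following hold:

- $(u,x)\in\mathcal T^0_v[N-p]$;
- at least $p$ nodes $y\ne u$ *endorse* it, meaning that $(y,A)\in\mathcal T^{p'}_v[N-p]$ for some $1\le p'\le p$ and some set $A$ containing $(u,x)$.

Acceptance is permanent. Accepted pairs lie in $\mathcal T^0_v[1]$, so they satisfy (b) and number at most $N$. By (a), every trustworthy node accepts the pairs of all trustworthy nodes after run $0$.

Suppose that a trustworthy node $v$ first accepts $(u,x)$ after run $p$, where $u$ is malicious. Node $v$ has not yet announced a set containing this pair, so by (b) it is not an endorser. Neither is $u$, and hence $p\le N-2$.

Let $w$ be trustworthy. By (c), the pair and its endorsements appear in the sets of $w$ with stage index $N-p-1$. Node $v$ announces the pair in run $p+1$, and by (a) it becomes a further endorser for $w$. So $w$ accepts the pair after run $p+1$. The final accepted sets are therefore equal.

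The total number of steps is
$$
T=N\Big(1+n|\mathcal C|+N\big(N+n(L^2+1)RE(1+L^2B)\big)\Big).
$$
A cell is nested to depth at most $T$, so it takes $O(T\log(TL|\mathcal C|))$ bits. In each step, a trustworthy node sends on each channel at most $2L$ table entries or at most $R$ lists of $E$ cells. All these quantities are polynomial in $N$, $|\mathcal C|$ and $R$. ∎

## IV. Distributed Trust Evaluation Rules

### A. Arbitrary Networks

A *panel* of $v$ is specified by:

- sets $H,J\in\mathcal H$ with $v\in H$;
- a channel $c^+$ of $v$;
- a channel $c^-$ whose sender $p$ belongs to $J$ and hears $c^+$;
- a node $p'\in H$ that hears $c^-$.

We call $J$ the *set* of the panel. For each $y\in J$, the panel contains the probe
$$
c^+\,\rho_J(p,y)\,\rho_J(y,p)\,c^-\,\rho_H(p',v).
$$
The *home panel* for $H$ has $J=H$, $c^+=c^-=c_v$ and $p'=v$. It contains $\iota_v$.

A panel is *consistent* if there is no conflict among its probes. For a consistent panel $P$ and an asked cell $q$ heard by its set, let $P(q)$ be the asserted content. Two consistent panels are *linked* if they contain compatible probes through a common node. A *chain* is a sequence of consistent panels in which consecutive panels are linked.

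**Rule 1.** A panel is credible if a chain joins it to a consistent home panel. The credible probes are those of the credible panels. Two nodes are adjacent in $\Gamma$ if the set of some credible panel contains both.

**Lemma 2.** *Under Assumptions 0 and 1 and (C1)–(C3), Rule 1 satisfies Assumption 2. The rule and its queries can be computed in time polynomial in $N$, $|\mathcal C|$, $|\mathcal H|$ and the length of the cell concerned.*

*Proof.* **(T1).** The home panel for $\mathcal V_T$ consists of clean probes, so it is always credible. The other statements follow from the definitions.

**(T2).** Let $P_0,\dots,P_m$ be a chain with $m\ge1$ and sets $J_0,\dots,J_m$. Let $q$ be heard by a node $y\in J_0\cap J_m$. We show by induction on $m$ that at most $(2m-1)(N+2)$ queries give either a new conflict or
$$
P_0(q)=P_m(q). \tag{5}
$$
Assume throughout that no new conflict appears.

Let $c$ be any channel whose sender $z$ lies in $J_0\cap J_m$. By (C1), there is a route from $y$ to $z$ inside $J_0\cap J_m$. Append $c$ to it. Ask $q$, then its echo on the first channel of this route, then the echo of that cell on the second channel, and so on. After $N+2$ queries we arrive at a cell $q^*$ on $c$. Both end panels have a probe through every sender on this route, so (3) gives
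$$
P_0(q)=P_0(q^*),\qquad P_m(q)=P_m(q^*). \tag{6}
$$

If $m=1$, choose for $z$ a node at which the panels are linked. Their probes through $z$ are compatible, and $z$ hears $q^*$. Hence $P_0(q^*)=P_1(q^*)$, and (5) follows.

If $m\ge2$, take a shortest sequence $0=t_0<\dots<t_d=m$ with $d\ge2$ in which consecutive sets $J_{t_i}$ intersect. By minimality, $J_{t_0},\dots,J_{t_d}$ is a ring. Choose for $c$ the channel given by (C3). Each overlap $J_{t_{i-1}}\cap J_{t_i}$ then hears $q^*$.

Apply the induction hypothesis to $q^*$ on each of the $d$ shorter chains $P_{t_{i-1}},\dots,P_{t_i}$. This gives $P_0(q^*)=P_m(q^*)$, and (6) gives (5). The number of queries is at most
$$
(N+2)\Big(1+\sum_{i=1}^d\big(2(t_i-t_{i-1})-1\big)\Big)\le(2m-1)(N+2).
$$

Consistent home panels are linked through $\iota_v$, so any two credible panels are joined by a chain. In a shortest such chain, let $\pi_i$ be the probe of $P_i$ used in its link with $P_{i-1}$. If $\pi_i=\pi_j$ with $i<j$, then $P_{i-1}$ is linked to $P_j$ and the chain can be shortened. Thus $m\le L$, which gives (T2).

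**(T3).** Call the sets of credible panels *credible sets*. Each is a clique of $\Gamma$. Any two distinct credible sets are joined by a line of credible sets, namely a shortest sequence in which consecutive sets intersect.

Consider such a line $H_0,\dots,H_m$, a node $u\in H_0$, and the channel $c$ of $u$ given by (C2). Choose a listener of $c$ in each overlap. Starting from $u$, consecutive chosen nodes lie in a common clique. We conclude that
$$
\text{every node of }H_0\text{ has a channel that reaches a node of }H_m. \tag{7}
$$
Since $\mathcal V_T$ is a credible set, this gives (T3) for vertices outside $\mathcal V_T$. A trustworthy vertex is reached by its own channels.

**(T4).** Let $u$ be a vertex of $\Gamma$. Choose credible sets $H_0,\dots,H_m$ with $w\in H_0$ and $u\in H_m$, where either $m=0$ or the sets form a line. Let $Q_0$ be the home panel of $w$ for $H_0$.

For $i\ge1$, apply (7) to $H_0,\dots,H_i$ to get a channel $c^+$ of $w$ that reaches some $p\in H_i$. Apply it to the reversed line to get a channel $c^-$ of $p$ that reaches some $p'\in H_0$. These choices specify a panel $Q_i$ of $w$ with $H=H_0$ and $J=H_i$.

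The routes of $\mathcal R$ used by these panels lie inside cliques of $\Gamma$, so all their probes are $\Gamma$-sound. By the hypothesis of (T4), each $Q_i$ is consistent for $w$, and $Q_{i-1}$ is linked to $Q_i$ at any node of $H_{i-1}\cap H_i$. Hence $Q_m$ is credible for $w$, and it contains a probe through $u$.

Finally, a node has at most $N|\mathcal C|^2|\mathcal H|^2$ panels. The chains, rings, routes and channels needed for (T2) are found by graph searches of polynomial size. ∎

### B. Networks with All Groups of $b$ Nodes

A network is a *complete $b$-cast network* if every audience has at most $b$ nodes and, in every set of at most $b$ nodes, each member has a channel heard by all members. In this subsection, $b\ge3$ and $\mathcal H$ is closed under supersets. We give a rule that does not enumerate $\mathcal H$.

Take $\rho_H(u,w)=\rho(u,w)$ to repeat one channel of $u$ that $w$ hears. Then $R\le N^2$.

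Let $F$ be a set of compatible pairs of self-compatible probes of $v$, where pairs $\{\alpha,\alpha\}$ are allowed. Let $H_F(\alpha,\beta)$ be the set of nodes through which there is a probe $\gamma$ with $\{\alpha,\gamma\},\{\beta,\gamma\}\in F$. Call $F$ *supported* if $H_F(\alpha,\beta)\in\mathcal H$ for all $\{\alpha,\beta\}\in F$.

Unions of supported sets are supported, so there is a largest one. It is found by starting from all admissible pairs and repeatedly deleting a pair that fails the test. If it contains $\{\alpha,\beta\}$, then by maximality it also contains $\{\alpha,\alpha\}$ and $\{\beta,\beta\}$. So $H_F(\alpha,\beta)$ contains the nodes through which $\alpha$ and $\beta$ pass.

**Rule 2.** Let $F$ be the largest supported set. The credible probes are those joined to $\iota_v$ by a path of pairs in $F$. Two nodes are adjacent in $\Gamma$ if credible probes through them form a pair in $F$.

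**Lemma 3.** *In this setting, under Assumptions 0 and 1 and (C1)–(C3), Rule 2 satisfies Assumption 2. Given a membership test for $\mathcal H$, the rule and its queries can be computed in time polynomial in $N$, $|\mathcal C|$ and the length of the cell concerned.*

*Proof.* **(T1).** The pairs of probes of the home panel for $\mathcal V_T$ form a supported set. The other statements follow from the definitions.

**(T2).** Consider pairs $\{\alpha_1,\beta_1\},\dots,\{\alpha_d,\beta_d\}$ in $F$, where $\alpha_i$ is through $y_{i-1}$, $\beta_i$ is through $y_i$, and $y_d=y_0$. Suppose that $\beta_i$ and $\alpha_{i+1}$ are twins at cost $t_i$ for each $i<d$. We show by induction on $d$ that $\alpha_1$ and $\beta_d$ are twins at cost
$$
\sum_{i<d} t_i+2\max(1,d-2).
$$

If $d\le b$, choose a channel of $y_0$ heard by every $y_i$. Given a cell $q$, ask it and its echo $q^*$ on this channel. Then make the twin queries for $q^*$ on each pair $\beta_i,\alpha_{i+1}$. Unless a new conflict appears, (3) and compatibility give
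$$
\alpha_1(q)=\alpha_1(q^*)=\beta_1(q^*)=\alpha_2(q^*)=\dots=\beta_d(q^*)=\beta_d(q).
$$

If $d>b$, put $H_i=H_F(\alpha_i,\beta_i)$. Cyclically consecutive sets intersect. If no other two sets intersected, they would form a ring. Since $d\ge4$, its $d$ cyclic overlaps would be disjoint, and (C3) would require an audience of at least $d>b$ nodes.

So there are $i<j$ with $2\le j-i\le d-2$ and a node in $H_i\cap H_j$. Let $\gamma$ and $\gamma'$ be probes through this node that witness its membership in $H_i$ and $H_j$. The induction hypothesis, applied to
$$
\{\gamma,\beta_i\},\{\alpha_{i+1},\beta_{i+1}\},\dots,\{\alpha_j,\gamma'\},
$$
shows that $\gamma$ and $\gamma'$ are twins. Now apply it to the original sequence with pairs $i,\dots,j$ replaced by $\{\alpha_i,\gamma\},\{\gamma',\beta_j\}$. The two sequences have lengths between $3$ and $d-1$ that sum to $d+2$, and each $t_i$ is counted once. The cost bound follows.

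A self-compatible probe is its own twin at cost $1$. Two distinct credible probes are joined by a path of at most $L$ pairs. So credible probes through one node are twins at cost $3L\le B$.

**(T3).** Let $D(y,y')$ be the set of vertices close to both $y$ and $y'$. If $y$ and $y'$ are close, then $D(y,y')\in\mathcal H$, because $F$ is supported.

Let $y_0,\dots,y_d$ be a shortest path in $\Gamma$ from a vertex $y_0\notin\mathcal V_T$ to $\mathcal V_T$. By minimality,
$$
D(y_0,y_1),\ \dots,\ D(y_{d-1},y_d),\ \mathcal V_T
$$
is a line. Its $d$ overlaps are disjoint and avoid $y_0$, so (C2) gives $d+1\le b$. Hence $y_0$ has a channel heard by the whole path, and this channel reaches $y_d$. A trustworthy vertex is again reached by its own channels.

**(T4).** The graph $\Gamma$ is connected. Let $w=y_0,\dots,y_d=u$ be a shortest path, with $d\ge1$. If $d\ge2$, the sets $D(y_{i-1},y_i)$ form a line whose $d-1$ overlaps are disjoint and avoid $w$. Thus $d\le b$ by (C2).

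Choose a channel $c^+$ of $w$ heard by $y_0,\dots,y_{d-1}$, and a channel $c^-$ of $u$ heard by $y_1,\dots,y_d$. Then
$$
\nu_u=c^+\,\rho(y_{d-1},u)\,\rho(u,u)\,c^-\,\rho(y_1,w)
$$
is a $\Gamma$-sound probe of $w$ through $u$. Put $\nu_w=\iota_w$, which is also $\Gamma$-sound.

By hypothesis, the pairs $\{\nu_y,\nu_{y'}\}$ with $y,y'$ close are compatible for $w$. They form a supported set, since $D(y,y')\in\mathcal H$, and they join every $\nu_u$ to $\iota_w$. So every $\nu_u$ is credible for $w$.

Computing $F$ takes $O(L^4)$ membership tests, and the recursion in (T2) has polynomial size. ∎

### C. Main Result

**Theorem 3.** *Consider a multicast network and a family $\mathcal H$ under Assumptions 0 and 1. Suppose that some algorithm solves trustworthy averaging, with no restriction on its messages, computation or rate of convergence. Then a deterministic algorithm solves it exactly in a fixed number of steps, with the following costs.*

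*(i) The number of steps, the communication and the local computation are polynomial in $N$, $|\mathcal C|$ and $|\mathcal H|$.*

*(ii) Suppose that $\mathcal H$ consists of all sets of at least $N-f$ nodes for some $f<N$, or that every node hears some channel of every other node. Then the number of steps and the communication are polynomial in $N$ and $|\mathcal C|$.*

*(iii) Suppose that the network is a complete $b$-cast network with $b\ge3$, and that $\mathcal H$ is closed under supersets. Then all three costs are polynomial in $N$ and $|\mathcal C|$, given a membership test for $\mathcal H$.*

*The degrees of the polynomials are absolute constants. If $\mathcal H$ is closed under supersets and Byzantine broadcast is solvable from every sender, then it is solvable from all senders simultaneously within the same bounds.*

*Proof.* Lemma 1 gives (C1)–(C3) under either hypothesis. Lemma 2 and Theorem 2 give (i), because $R\le N^2|\mathcal H|$ and all remaining computation consists of storing and comparing polynomially many entries.

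For (ii), it suffices to choose few routes. If every node hears every other, direct routes give $R\le N^2$.

Suppose instead that at most $f$ nodes are malicious. Use a direct route from $u$ to $w$ whenever $w$ hears a channel of $u$. Otherwise, (C1) shows that no set of at most $f$ other nodes separates $w$ from $u$. By Menger's theorem, there are $f+1$ internally disjoint directed paths from $u$ to $w$. Every set of $\mathcal H$ that contains $u$ and $w$ contains one of them. Hence $R\le N^2(f+1)\le N^3$.

Part (iii) follows from Lemma 3 and Theorem 2.

For broadcast, each node outputs for sender $u$ the value paired with $u$ in the common accepted set, or a default value if there is none. ∎

**Remark 2.** Suppose that $\mathcal H$ is closed under supersets. Then $|\mathcal H|$ in (i) may be replaced by the number of its minimal sets, which is the number of maximal coalitions. To see this, run the algorithm for the subfamily of sets $H\cup\{u\}$, with $H$ minimal and $u\in\mathcal V$. This subfamily inherits (C1)–(C3). Fix a minimal $H\subseteq\mathcal V_T$. For each trustworthy $u$, the execution is admissible with trustworthy set $H\cup\{u\}$. So $u$ agrees with the nodes of $H$, and its value is included.

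**Example 1.** The checks of [1] fail on a path $v_1,\dots,v_6$ with two-hop broadcasts when $v_5$ and $v_6$ collude. Let $\mathcal H$ consist of the supersets of $H=\{v_1,\dots,v_4\}$. Each such set is connected and hears the two-hop channel of every node. Conditions (C1)–(C3) therefore hold, and Lemma 2 and Theorem 2 solve the problem.

Now extend the path by a node $v_7$ that may also be malicious. Then (C2) fails for the line $\mathcal V,H$, because $H$ hears no channel of $v_7$. By Lemma 1, no algorithm solves trustworthy averaging in this network.

## V. Conclusions and Future Work

In a known synchronous multicast network, no choice of topology or collusion pattern makes trustworthy averaging solvable only asymptotically, or only at a cost superpolynomial in the description of the instance. Locally held trust assessments, together with selective checks of past messages, suffice in every solvable case. For families closed under supersets, the same holds for Byzantine broadcast from all senders.

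Three questions remain open here. The first is whether the high degrees of the polynomials can be brought down to a practical level. The second is whether local computation, like communication, can be made polynomial in $N$ and $|\mathcal C|$ in every network when only the number of malicious nodes is bounded. The third is how much of Theorem 3 survives when nodes know only nearby channels.
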